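# Peer-to-Peer Least-Squares Estimation When the Network Depends on the Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $n$ sensors, each working through a predetermined list of linear measurements of a parameter in $\mathbf R^m$, with independent Gaussian noises. They fuse their data by space-time diffusion over bidirectional links, with Metropolis weights and equal time degrees. The communication graphs and measurement times may depend on the noise in any way, even on its future values. We prove that, with probability one and simultaneously for all such schedules, a node's estimate converges to the true parameter whenever the smallest eigenvalue of the information that has reached it diverges. For a fixed schedule, no scheme is consistent under a weaker condition. No rate of excitation or of communication is required. The proof rests on a maximal inequality. Over all schedules, nodes and times at which the locally computed variance of a linear functional is at most $\sigma^2$, the largest error has mean at most $K\sigma$. Here $K$ is polynomial in $n$, grows as $\sqrt{\log 2m}$, and is independent of the regressors and the horizon. With fixed measurement times and asymptotically negligible delays, every node is also asymptotically efficient. With one-way links, convergence can fail.

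**General Terms:** Algorithms, Theory.

**Keywords:** distributed estimation, least-squares, data-dependent networks, strong consistency, maximal inequalities.

## 1. INTRODUCTION

A team of robots that estimates a common parameter will usually also act on its estimates. The estimates determine where the robots go, and hence which radio links exist. Likewise, a sensor may turn on its radio only after a surprising reading. In such systems the network is a function of the measurement noise. This can bias the estimates: if two sensors average their readings only when the second is larger, the first overestimates. Over a long run, a network might sort positive errors toward one node and negative errors toward another. We show that bidirectional diffusion limits the effect of any such sorting to a bounded multiple of the node's own error bar.

### 1.1 Least-squares estimation under a schedule

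There are $n\ge2$ nodes and an unknown vector $\theta\in\mathbf R^m$. Node $j$ has a list of measurements
$$y_{jk}=a_{jk}^T\theta+v_{jk},\qquad k=1,2,\ldots,$$
where the $a_{jk}$ are arbitrary deterministic vectors and the $v_{jk}$ are independent standard Gaussians. A vector measurement with covariance $\Sigma$ takes this form after multiplication by $\Sigma^{-1/2}$. A finite list is padded with zero vectors.

A *schedule* specifies, for each $t=0,1,\ldots$, an undirected graph $\mathcal G(t)$ and the finite number of further list entries that each node measures at time $t$. Entries may be postponed, even forever, but not skipped or reordered.

A measurement taken by $j$ at time $s$ *reaches* $i$ by time $t\ge s$ if there are nodes $j=j_s,\ldots,j_{t+1}=i$ with $j_{r+1}$ equal or adjacent to $j_r$ in $\mathcal G(r)$. Let $F_i(t)$ be the sum of $a_{jk}a_{jk}^T$ over these measurements. We fix $c\neq0$ and write
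$$V_i^*(t)=c^TF_i(t)^{-1}c .$$
Expressions of this form are $+\infty$ when the matrix is singular. For a fixed schedule, $V_i^*(t)$ is the variance of the maximum-likelihood (ML) estimate of $c^T\theta$ that node $i$ would obtain by flooding.

### 1.2 The problem of data-dependent schedules

At a fusion center with fixed regressors, least squares is strongly consistent as soon as the information matrix satisfies $\lambda_{\min}\to\infty$. This is due to Anderson and Taylor [2] for Gaussian noise, and to Lai, Robbins and Wei [11] much more generally. When the regressors depend on past data, Lai and Wei [12] require in addition $\log\lambda_{\max}=o(\lambda_{\min})$, and show that divergence alone is insufficient. A similar logarithm appears in self-normalized confidence bounds [1] and in lower bounds for adaptive regression [10].

Xiao, Boyd and Lall [16] introduced space-time diffusion and asked for a distributed law of large numbers. With infinitely many measurements, they proved mean-square convergence in the scalar model at nodes that take a nonvanishing share of the measurements. Their graphs are independent of the noise. Calafiore and Abrate [4] proved convergence of all local estimates for a related scheme under further hypotheses.

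Xie, Zhang and Guo [17] proved strong consistency of information diffusion on a fixed connected graph, under a cooperative form of the Lai–Wei condition; see [6] for a recent extension. They allow feedback in the regressors and non-Gaussian noise, which we do not. Kar, Moura and Poor [8] obtained asymptotic efficiency for another scheme, with constant observation matrices and random graphs independent of the noise. Liu and Li [13] showed that averaging the estimates themselves can destroy consistency for a vector parameter.

We prove that the centralized condition $\lambda_{\min}\to\infty$ suffices for diffusion *under all schedules at once*. The exceptional null set does not depend on the schedule, so the schedule may be chosen after seeing every measurement. Thus feedback through timing and communication incurs none of the logarithmic penalty caused by feedback through the regressors.

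Since the schedule may anticipate the noise, martingale methods are unavailable. Instead we count the essentially different estimators that diffusion can produce. They weight the measurements unequally and nonmonotonically, and their information matrices can be arbitrarily ill-conditioned. Their number nevertheless has a bound that is independent of the regressors and the horizon.

### 1.3 Outline

Section 2 reviews the scheme and §3 states the convergence theorems. In §4 we describe the weights produced by diffusion, and in §5 we bound the number of estimators with such weights. Section 6 proves the convergence theorems, and §7 gives examples. The appendix completes the counting argument.

Throughout, $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.

## 2. REVIEW OF SPACE-TIME DIFFUSION

The Metropolis matrix $W(t)$ has entry $1/(1+\max\{\deg i,\deg j\})$ on each edge $\{i,j\}$ of $\mathcal G(t)$. Its other off-diagonal entries are zero, and its rows sum to one. It is symmetric, and all its diagonal and edge entries are at least $1/n$.

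Node $i$ stores a matrix $P_i$ and a vector $q_i$, both initially zero. Iteration $t$ has two steps.

- **Temporal update.** For each measurement taken at time $t$, node $i$ adds $a_{ik}a_{ik}^T$ to $P_i$ and $a_{ik}y_{ik}$ to $q_i$.
- **Spatial update.** All nodes simultaneously replace $(P_i,q_i)$ by $\sum_jW_{ij}(t)(P_j,q_j)$.

Call the results $P_i(t)$ and $q_i(t)$. When $P_i(t)$ is invertible, node $i$ computes
$$\hat\theta_i(t)=P_i(t)^{-1}q_i(t),\qquad V_i(t)=c^TP_i(t)^{-1}c .$$

After division of the states by $t+1$, this is the scheme of [16] with all time degrees equal, an idle step being counted as a zero measurement. Apart from initialization and the choice of graph weights, it is also the recursion of [17]. Our results concern this form of the scheme. We make no claim for unequal time degrees.

Let $S_i(t)$ be the variance that $c^T\hat\theta_i(t)$ would have if the realized schedule had been fixed in advance. We will see in §5 that
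$$V_i^*(t)\le S_i(t)\le V_i(t)\le V_i^*(t)/\gamma_n,\qquad \gamma_n=n^{-(n-1)}. \tag{1}$$

## 3. CONVERGENCE UNDER ALL SCHEDULES

For $\sigma>0$, define
$$M(\sigma)=\sup\big\{\,|c^T(\hat\theta_i(t)-\theta)|\ :\ \text{schedules, } i \text{ and } t \text{ with } V_i(t)\le\sigma^2\big\},$$
with $\sup\emptyset=0$. The supremum is over countably many random variables, because schedules have countably many finite initial segments.

**THEOREM 1.** *Let $K=Cn^6(\log n)^3(\log 2m)^{1/2}$, with a suitable absolute constant $C$. For all lists of regressors, all $\sigma>0$ and all $u\ge0$,*
$$\mathbf E\,M(\sigma)\le K\sigma,\qquad \mathbf P\big(M(\sigma)>(K+u)\sigma\big)\le e^{-u^2/2}.$$

This gives error bars that a node can compute without knowing how the network evolves. Take a union bound over $\sigma^2=2^{-l}$, $l\ge0$. With probability at least $1-\delta$, for every schedule, node and time with $V=V_i(t)\le1$,
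$$|c^T(\hat\theta_i(t)-\theta)|\le\sqrt{2V}\left(K+\sqrt{2\log\frac{(2+\log_2(1/V))^2}{\delta}}\right).$$

**THEOREM 2.** *(a) On a single event of probability one, the following hold for every schedule and every node $i$. If $\lambda_{\min}(F_i(t))\to\infty$, then $\hat\theta_i(t)\to\theta$. If $V_i^*(t)\to0$, then $c^T\hat\theta_i(t)\to c^T\theta$, and*
$$\limsup_{t\to\infty}\frac{|c^T(\hat\theta_i(t)-\theta)|}{\sqrt{2S_i(t)\log\log(1/S_i(t))}}\le1. \tag{2}$$

*(b) Fix a deterministic schedule. If $\lambda_{\min}(F_i(t))$ stays bounded, then no estimator based on the measurements reaching $i$ converges in probability to $\theta$ for every $\theta$. The same holds for $c^T\theta$ if $V_i^*(t)$ has a finite positive limit.*

The constant in (2) is attained by the ordinary sample mean. Choosing the schedule adversarially therefore does not raise the constant in the law of the iterated logarithm.

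If the graphs occurring infinitely often are jointly connected, every measurement taken eventually reaches every node. The condition in (a) is then exactly that of a fusion center, however long the interruptions in communication.

For the last theorem, let the measurement times be deterministic. Let $\hat\theta_{\rm ML}(t)$ be the ML estimate from all measurements taken by time $t$, assumed to exist for large $t$. Let $V_{\rm ML}(t)$ be the variance of $c^T\hat\theta_{\rm ML}(t)$. Let $\ell(t)$ be the largest $s\in\{0,\ldots,t-1\}$ for which $W(t)\cdots W(s+1)$ has only positive entries, or $-1$ if there is none. In other words, every node has heard from every other since time $\ell(t)$.

**THEOREM 3.** *Let the measurement times be deterministic, and let the graphs be random, with arbitrary dependence on the noise. Suppose that, almost surely,*
$$\ell(t)\to\infty,\qquad V_{\rm ML}(\ell(t))/V_{\rm ML}(t)\to1 .$$
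*Then, for every node $i$,*
$$\frac{c^T(\hat\theta_i(t)-\hat\theta_{\rm ML}(t))}{\sqrt{V_{\rm ML}(t)}}\to0\quad\text{in probability}.$$
*In particular, $c^T(\hat\theta_i(t)-\theta)/\sqrt{V_{\rm ML}(t)}$ converges in distribution to $N(0,1)$.*

For example, if $V_{\rm ML}(t)$ is asymptotic to a multiple of $t^{-\beta}$, it suffices that $t-\ell(t)=o(t)$ almost surely.

## 4. THE WEIGHTS PRODUCED BY DIFFUSION

Fix a schedule, a node $i$ and a time $t$. Put $\phi(t+1)=e_i$ and $\phi(s)=W(s)\phi(s+1)$ for $s\le t$. By symmetry, $\phi_j(s)=[W(t)\cdots W(s)]_{ij}$. Unrolling the recursion gives
$$P_i(t)=\sum_{j,k}w_{jk}a_{jk}a_{jk}^T,\qquad q_i(t)=\sum_{j,k}w_{jk}a_{jk}y_{jk}. \tag{3}$$
Here $w_{jk}=\phi_j(s)$ if measurement $(j,k)$ is taken at a time $s\le t$, and $w_{jk}=0$ otherwise. A weight is positive exactly when its measurement has reached $i$.

Let $\mathcal W(\gamma,B)$ be the set of arrays $w$ with three properties:

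- In each list, the support of $w$ is a finite initial segment, possibly empty.
- All nonzero weights lie in $[\gamma,1]$.
- $\sum_{j}\sum_{k:\,w_{j,k+1}>0}|\log w_{j,k+1}-\log w_{jk}|\le B$.

**LEMMA 4.** *Every positive entry of a product $W(t)\cdots W(s)$ is at least $\gamma_n$. The array in (3) belongs to $\mathcal W(\gamma_n,B_n)$, where $B_n=9n^5\log^2n$.*

Lower bounds on the positive entries of such products go back to Lorenz [14]. Finite total movement in bidirectional averaging is known from Chazelle [5] and from Hendrickx and Tsitsiklis [7]. We need a polynomial bound on the movement of the logarithms.

*Proof.* Consider a step $\phi'=W\phi$. The support cannot shrink, since the diagonal of $W$ is positive. If it does not grow, no edge leaves it, so the smallest positive entry does not decrease. If it grows, which happens at most $n-1$ times, that entry decreases by a factor of at most $n$. This proves the first assertion and the first two properties of $w$.

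For the third property, consider
$$\Psi(\phi)=\sum_{j<l}\log\big(\gamma_n+\min\{\phi_j,\phi_l\}\big).$$
This function is concave and symmetric, so by Birkhoff's theorem no doubly stochastic matrix decreases it. Its total increase is at most $\binom n2\log(2/\gamma_n)\le\frac12n^3\log n$.

Suppose $\phi'_j<\phi_j$. Then $j$ has a neighbor $l$ with $\phi_l\le\phi_j'$. Let $Q$ replace coordinates $j$ and $l$ by their mean. By concavity, $Q$ does not decrease the sum of the terms of $\Psi$ other than the term $\{j,l\}$. That term increases by at least $(\phi_j-\phi_l)/(4\phi_j)$, because $\gamma_n\le\phi_j$.

We can write $W=Q/n+(1-1/n)W'$ with $W'$ doubly stochastic. Hence
$$\Psi(\phi')-\Psi(\phi)\ge\frac1{4n}\Big(1-\frac{\phi_j'}{\phi_j}\Big)\ge\frac{\log(\phi_j/\phi_j')}{8n\log n}.$$
The last step uses $\phi_j'\ge\phi_j/n$ and the bound $-\log x\le2(1-x)\log n$ on $[1/n,1]$.

The decreases of $\log\phi_j$ therefore total at most $4n^4\log^2n$. Once $\phi_j$ is positive, its increases exceed its decreases by at most $\log(1/\gamma_n)$. Its total variation is thus at most $9n^4\log^2n$. The weights in list $j$ form a subsequence of these values, with possible repetitions. Summing over $j$ completes the proof. ∎

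## 5. COUNTING WEIGHTED LEAST-SQUARES ESTIMATORS

### 5.1 Coefficient vectors

Write $\alpha=(j,k)$. For a finitely supported array $w\ge0$, let
$$J_w=\sum_\alpha w_\alpha a_\alpha a_\alpha^T,\qquad V(w)=c^TJ_w^{-1}c .$$
When $V(w)<\infty$, put
$$x_w=J_w^{-1}c,\qquad (g_w)_\alpha=w_\alpha a_\alpha^Tx_w .$$
The weighted least-squares estimate of $c^T\theta$ has error $\langle g_w,v\rangle$.

For $h$ supported within the support of $w$, let $\|h\|_w^2=\sum_\alpha h_\alpha^2/w_\alpha$. If $w\le1$, then $\|h\|\le\|h\|_w$. We have $\sum_\alpha(g_w)_\alpha a_\alpha=c$ and $\|g_w\|_w^2=V(w)$. Whenever $\sum_\alpha h_\alpha a_\alpha=c$, expanding the square gives the Gauss–Markov identity
$$\|h-g_w\|_w^2=\|h\|_w^2-V(w). \tag{4}$$

For the array in (3), $V_i(t)=V(w)$ and $S_i(t)=\|g_w\|^2$. Lemma 4 gives $\gamma_nF_i(t)\preceq P_i(t)\preceq F_i(t)$. Together with (4) for unit weights, this proves (1).

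We need two comparisons between arrays with finite $V$. First, (4) implies
$$\|g_u-g_w\|_w^2\le V(u)-V(w)\qquad\text{if } u\le w. \tag{5}$$
Second,
$$\|g_u-g_w\|_w\le\|(1-w/u)\,g_u\|_w\qquad\text{if $u$ and $w$ have the same support}, \tag{6}$$
where the operations are entrywise. To see this, note that $d=g_u-g_w$ satisfies $\sum d_\alpha a_\alpha=0$. It is therefore orthogonal to both $g_w/w$ and $g_u/u$. Hence $\|d\|_w^2=\sum d_\alpha(g_u)_\alpha(1/w_\alpha-1/u_\alpha)$, and Cauchy–Schwarz gives (6).

Let $N(G,\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$, with arbitrary centers, that cover $G$.

**THEOREM 5.** *Let $0<\gamma\le1/2$ and $B\ge n$, and let $G=\{g_w: w\in\mathcal W(\gamma,B),\ V(w)\le1\}$. For all regressors, all $c$ and all $0<\varepsilon\le1$,*
$$\log N(G,\varepsilon)\le \frac{CB^2}{\varepsilon}\,\log^2\!\Big(\frac{2B}{\gamma\varepsilon}\Big)\log 2m .$$

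The rest of this section treats arrays built from intervals that contain prescribed positions. The appendix reduces Theorem 5 to that case.

### 5.2 Signatures

Partition the measurements into finitely many groups, and let $J_{w,\rho}$ be the contribution of group $\rho$ to $J_w$. The *signature* of $w$ records each group's total leverage and its share of $V(w)$:
$$\operatorname{sig}(w)=\Big(\operatorname{tr}(J_{w,\rho}J_w^{-1}),\ \ x_w^TJ_{w,\rho}x_w\Big)_\rho .$$
Its entries are nonnegative and sum to $m+V(w)$, however ill-conditioned $J_w$ is.

**LEMMA 6.** *Suppose that $V(w)\le1$ and $V(w')\le1$, and that on each group either $w\le w'$ or $w\ge w'$. Then, with $\bar w=\max\{w,w'\}$,*
$$\|g_w-g_{w'}\|_{\bar w}^2\le32\,\|\operatorname{sig}(w)-\operatorname{sig}(w')\|_1 .$$

*Proof.* Let $U$ be the union of the groups on which $w\le w'$. For any array, write $J=J_1+J_2$ for the contributions of $U$ and its complement. With $x=J^{-1}c$, define
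$$T=\operatorname{tr}(J_1J^{-1}),\qquad D=x^T(J_2-J_1)x,\qquad\Phi=2D+16T .$$

Move along the segment from $w$ to $\bar w$. Then $J_2$ is constant, $\dot J_1=H\succeq0$, and $V\le1$. Put $z=J^{-1}J_2x$. From $\dot x=-J^{-1}Hx$, $D=2x^TJ_2x-V$ and $T=m-\operatorname{tr}(J_2J^{-1})$, we obtain
$$\dot V=-x^THx,\qquad \dot D=x^THx-4z^THx,\qquad \dot T=\operatorname{tr}(HJ^{-1}J_2J^{-1}).$$
Since $J_2xx^TJ_2\preceq(x^TJ_2x)J_2\preceq J_2$, we have $z^THz\le\dot T$. Also $4z^THx\le\frac12x^THx+8z^THz$. It follows that $\dot\Phi\ge-\dot V$, and so
$$V(w)-V(\bar w)\le\Phi(\bar w)-\Phi(w).$$

On the segment from $w'$ to $\bar w$, the set $U$ and its complement exchange roles. This replaces $\Phi$ by $16m-\Phi$, and the same argument gives
$$V(w')-V(\bar w)\le\Phi(w')-\Phi(\bar w).$$
Adding the two inequalities eliminates $\Phi(\bar w)$. By (5),
$$\|g_w-g_{w'}\|^2_{\bar w}\le2\big(V(w)+V(w')-2V(\bar w)\big)\le2\big(\Phi(w')-\Phi(w)\big).$$
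Finally, $\Phi$ is linear in the signature, with coefficients of absolute value at most 16. ∎

An *interval* will mean a set of consecutive positions in one list.

**LEMMA 7.** *Let $\gamma,\delta\in(0,1]$. For $\rho=1,\ldots,p$, fix a position $z_\rho$ and a function $f_\rho$ from its list to $(0,1]$. Consider all arrays*
$$u=\sum_{\rho=1}^pf_\rho\mathbf 1_{I_\rho}\quad\text{with}\quad V(u)\le1/\gamma,$$
*where the $I_\rho$ are disjoint finite intervals and $z_\rho\in I_\rho$. These arrays can be divided into at most $(513m/(\gamma\delta^2))^{4p}$ classes, within each of which $\|g_u-g_{u'}\|\le\delta$.*

*Proof.* Give each $\rho$ its own copy of the relevant list of regressors, and place the weights $f_\rho\mathbf 1_{I_\rho}$ on that copy. This does not change $J_u$. Split copy $\rho$ into two groups: the positions before $z_\rho$, and the rest. Any two of our arrays are comparable on each of these $2p$ groups.

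Apply Lemma 6 with $\sqrt\gamma\,c$ in place of $c$. The original coefficients are sums over copies, and two arrays together use at most two copies of any position. Thus
$$\|g_u-g_{u'}\|^2\le(64/\gamma)\,\|\operatorname{sig}(u)-\operatorname{sig}(u')\|_1 .$$
The signatures lie in an $\ell_1$ ball of radius $m+1$ in $\mathbf R^{4p}$. By the usual volume bound, at most $(1+256(m+1)/(\gamma\delta^2))^{4p}$ balls of radius $\gamma\delta^2/128$ cover it. These balls determine the classes. ∎

## 6. PROOFS OF THE CONVERGENCE THEOREMS

We use two standard facts. Let $G$ be a countable set of finitely supported vectors of norm at most one. Put $Z=\sup_{g\in G}|\langle g,v\rangle|$ and $\mathcal D(r)=\int_0^r\sqrt{\log N(G,\varepsilon)}\,d\varepsilon$. Dudley's inequality [15, Corollary 2.2.8] gives, for $0<r\le1$,
$$\mathbf EZ\le1+C\mathcal D(1),\qquad \mathbf E\sup_{g,g'\in G,\ \|g-g'\|\le r}|\langle g-g',v\rangle|\le C\mathcal D(r). \tag{7}$$
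Gaussian concentration [3, Theorem 5.6], applied to finite subsets of $G$, gives
$$\mathbf P(Z>\mathbf EZ+u)\le e^{-u^2/2}. \tag{8}$$

### 6.1 The maximal inequality

*Proof of Theorem 1.* Replacing $c$ by $c/\sigma$, we may assume $\sigma=1$. By Lemma 4, the coefficient vectors in the definition of $M(1)$ lie in the set of Theorem 5, with $\gamma=\gamma_n$ and $B=B_n$. They have norm at most one, and
$$\mathcal D(1)\le CB_n\log(2B_n/\gamma_n)\sqrt{\log2m}\le Cn^6(\log n)^3\sqrt{\log2m}.$$
Now apply (7) and (8). ∎

### 6.2 The strong law

*Proof of Theorem 2.* (a) Define $M'(\sigma)$ like $M(\sigma)$, but with the constraint $S_i(t)\le\sigma^2$. By (1), $M'(\sigma)\le M(\sigma/\sqrt{\gamma_n})$. The coefficient vectors in $M'(\sigma)$ have norm at most $\sigma$, so (8) gives
$$\mathbf P\big(M'(\sigma)>(K/\sqrt{\gamma_n}+u)\sigma\big)\le e^{-u^2/2}.$$

Fix $\lambda>1$, and take $\sigma_l=\lambda^{-l}$ and $u_l=\sqrt{2\lambda\log l}$. By the Borel–Cantelli lemma, almost surely $M'(\sigma_l)\le(K/\sqrt{\gamma_n}+u_l)\sigma_l$ for all large $l$. This event does not refer to any particular schedule.

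If $V_i^*(t)\to0$, then $S_i(t)\to0$ by (1). Choose $l$ with $\sigma_{l+1}^2<S_i(t)\le\sigma_l^2$. Then $\log l\sim\log\log(1/S_i(t))$, so the upper limit in (2) is at most $\lambda^{3/2}$. Letting $\lambda\downarrow1$ along a sequence proves (2), and hence convergence. Applying this to the $m$ coordinate vectors gives the assertion about $\hat\theta_i(t)$.

(b) Suppose $\lambda_{\min}(F_i(t))\le A$ for all $t$. The sets $\{\Delta:\|\Delta\|=1,\ \Delta^TF_i(t)\Delta\le A\}$ are nonempty, compact and decreasing, so they have a common point $\Delta$.

Under $\theta$ and $\theta+\Delta$, the data reaching $i$ are Gaussian with identity covariance, and their means are at distance at most $\sqrt A$. Their total variation distance stays bounded away from one. This rules out a consistent estimator.

For $c^T\theta$, use $\min_{c^T\Delta=1}\Delta^TF_i(t)\Delta=1/V_i^*(t)$ and repeat the argument on the hyperplane $c^T\Delta=1$. The sets are compact once $F_i(t)$ is invertible. ∎

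### 6.3 Efficiency

*Proof of Theorem 3.* Write $\gamma=\gamma_n$. Let $w$ be the array in (3), and let $g^t$ be the coefficient vector of $c^T\hat\theta_{\rm ML}(t)$. Fix an integer $R\ge1$, and let $s$ be the result of applying $\ell$ to $t$ a total of $R$ times. Almost surely, $s$ is defined for large $t$, tends to infinity, and satisfies $V_{\rm ML}(s)/V_{\rm ML}(t)\to1$.

The product $W(t)\cdots W(s+1)$ consists of $R$ blocks whose entries are all at least $\gamma$. Each block equals $\gamma\mathbf 1\mathbf 1^T+(1-n\gamma)W'$ for some doubly stochastic $W'$. Every measurement taken by time $s$ therefore has
$$w_\alpha\ge\gamma,\qquad|w_\alpha-1/n|\le(1-n\gamma)^R .$$

Let $d=g^s-g_w$. It is supported within the support of $w$, and $\sum d_\alpha a_\alpha=0$. It is thus orthogonal to $g_w/w$ and to $g^t$, so
$$\|d\|^2\le\|d\|_w^2=\big\langle d,\ (1/w-n)g^s+n(g^s-g^t)\big\rangle .$$
By (4), $\|g^s-g^t\|^2=V_{\rm ML}(s)-V_{\rm ML}(t)$. Consequently
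$$\|g_w-g^t\|\le\frac n\gamma(1-n\gamma)^R\sqrt{V_{\rm ML}(s)}+(n+1)\sqrt{V_{\rm ML}(s)-V_{\rm ML}(t)} .$$
Letting $t\to\infty$ and then $R\to\infty$ shows that $\|g_w-g^t\|=o(\sqrt{V_{\rm ML}(t)})$ almost surely.

The vector $g_w$ depends on the noise, so we still need a uniform bound. Put $\sigma_t^2=2V_{\rm ML}(t)/\gamma$, which is deterministic. Almost surely, $V(w)\le V_{\rm ML}(s)/\gamma\le\sigma_t^2$ for large $t$. Then $g_w/\sigma_t$ and $g^t/\sigma_t$ both lie in a deterministic countable subset of the set in Theorem 5, formed with $c/\sigma_t$.

Let $\bar{\mathcal D}(r)$ be the bound on $\mathcal D(r)$ supplied by that theorem. It does not depend on $t$, and it tends to zero with $r$. By (7) and Markov's inequality, for every $\eta>0$ and $0<r\le1$,
$$\limsup_{t\to\infty}\mathbf P\big(|\langle g_w-g^t,v\rangle|>\eta\sigma_t\big)\le C\bar{\mathcal D}(r)/\eta .$$
Letting $r\downarrow0$ proves the first assertion. The second follows because the standardized ML error is exactly $N(0,1)$. ∎

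## 7. EXAMPLES

**One-way links can sort the noise.** Take three nodes and the scalar parameter $\theta=0$. Node 1 measures $y(t)=v(t)$ at every step. It then transfers half of $(P_1,q_1)$ to node 2 if $y(t)>0$, and to node 3 otherwise, as in push-sum [9]. Thus
$$q_2(t)=\sum_{r\le t}\mathbf 1\{v(r)>0\}\sum_{s\le r}2^{-(r-s+1)}v(s).$$
By the ergodic theorem, $q_2(t)/t\to\frac12\mathbf E\max\{v(0),0\}$ and $P_2(t)/t\to\frac12$ almost surely. So $V_2(t)\to0$, while the estimate converges to the wrong value $1/\sqrt{2\pi}$.

If the recipients were chosen independently of the noise, the conditional mean-square error would be at most $V_2(t)$. The failure comes from combining data dependence with one-way links.

**The factor $\sqrt{\log m}$ in Theorem 1 is necessary, even for two nodes.** Let $m=2p+1$, with parameters $\theta_0,\xi_1,\ldots,\xi_p,\zeta_1,\ldots,\zeta_p$ and target $\theta_0$. The first list measures
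$$\theta_0+\xi_1+\zeta_1,\ \ldots,\ \theta_0+\xi_p+\zeta_p,\ \ \xi_1,\ \ldots,\ \xi_p,$$
and the second measures $\zeta_p,\ldots,\zeta_1$.

In schedule $k\in\{1,\ldots,p\}$, the nodes take $p+k$ and $p-k+1$ measurements at time zero, and then communicate. The resulting system is square and nonsingular. It estimates $\theta_0$ by subtracting the measurements of $\xi_k$ and $\zeta_k$ from that of $\theta_0+\xi_k+\zeta_k$. These $p$ schedules all have $V_1(0)=6$, and their errors are independent $N(0,3)$ variables. Hence $\mathbf E\,M(\sqrt6)$ is at least a constant times $\sqrt{\log m}$.

We have not optimized the power of $n$ in Theorem 1. Whether the convergence assertions of Theorem 2(a) hold for independent zero-mean noises with merely bounded variances, as in the centralized theorem [11], is left open.

## APPENDIX

Here we prove Theorem 5. We describe each array by a short sequence of records, from which its coefficient vector can be approximately recovered. The positions where the weights change cannot be recorded directly, because the lists are infinite. We locate them only relative to a finite set of marks, which is refined using the current approximation.

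Put $\Lambda=\log(2B/(\gamma\varepsilon))$, so that $\Lambda\ge1$.

**Step 1: rounding.** Let $\eta=\varepsilon/20$. Scan the support of each list. Start a new *step* whenever $\log w$ differs by more than $\eta$ from its value at the start of the current step. There are at most $n+B/\eta$ steps in total, hence at most $b=\lfloor21B/\varepsilon\rfloor$.

On each step, replace $w$ by the smallest number $e^{-l\eta}$, $l\in\{0,1,\ldots\}$, that bounds it from above. The resulting array $\tilde w$ has nonzero values in $[\gamma,1]$ and satisfies $w\le\tilde w\le e^{3\eta}w$. Thus $V(\tilde w)\le1$, and (6) gives
$$\|g_w-g_{\tilde w}\|\le e^{3\eta}-1\le\varepsilon/5. \tag{9}$$

Group consecutive steps of each list into *runs*. Start a new run whenever the ratio of the step value to the first value of the current run leaves $[3/4,4/3]$. Each such change uses at least $\log(4/3)-3\eta>1/8$ of the variation of $\log w$. There are therefore at most $p=\lfloor9B\rfloor$ runs.

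The *type* of $\tilde w$ consists of its successive step values in each list, without their positions. The type determines how steps are grouped into runs. The number of types is at most
$$\big(1+n(1+\eta^{-1}\log(1/\gamma))\big)^b\le e^{Cb\Lambda}.$$
We now fix a type and write $w$ for $\tilde w$.

**Step 2: the records.** Set $\delta=\varepsilon\gamma^{3/2}/(45\sqrt b)$. We construct increasing finite sets $Z_r$ of *marks*. The set $Z_1$ consists of the first position of each list. Round $r$ has three parts.

*(a) Locate the steps.* For each step, record how many marks of its list lie at or before its last position. This record has at most $(|Z_r|+1)^b$ values, and it determines which step, if any, contains each mark.

Call a position *known* if it lies weakly between two marks, possibly equal, of the same step. Call a run *hit* if it contains a mark. The first run of every list with nonempty support is hit.

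*(b) Approximate the array.* For each hit run $\rho$, let $I_\rho$ consist of that run and the unhit runs following it, up to the next hit run or the end of the support. Define $u_r=w$ at known positions. At all other positions of $I_\rho$, let $u_r$ equal the first value of run $\rho$. Put $u_r=0$ outside the support of $w$.

Then $u_r$ has the same support as $w$, with values in $[\gamma,1]$ there. Hence $u_r\ge\gamma w$ and $V(u_r)\le1/\gamma$.

The type and the records so far determine the known positions, their weights, the hit runs, and the first mark $z_\rho$ in each hit run. They therefore determine a family of the kind in Lemma 7 that contains $u_r$. For every such family, fix once and for all a division into classes as in that lemma, and a representative of each class.

Record the class of $u_r$, and let $h_r$ be the coefficient vector of its representative. Then
$$\|g_{u_r}-h_r\|\le\delta,\qquad\|h_r\|^2\le1/\gamma .$$

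*(c) Add marks.* Scan each list, accumulating the squared entries of $h_r$. Whenever the sum exceeds $\delta^2$, mark the current position and reset the sum. Adding these marks to $Z_r$ gives $Z_{r+1}$.

At most $1/(\gamma\delta^2)$ marks are added, and the records determine them. On an interval without marks, $h_r$ has norm at most $\delta$. Therefore
$$\|g_{u_r}\mathbf 1_I\|\le2\delta\qquad\text{for every interval $I$ disjoint from } Z_{r+1}. \tag{10}$$

**Step 3: convergence of the approximations.** Let $d_r=\|g_{u_r}-g_w\|_w$. By (4), in every round,
$$d_r\le\|g_{u_r}\|_w\le\gamma^{-1/2}\sqrt{V(u_r)}\le1/\gamma .$$
Call a round $r\ge2$ *quiet* if $Z_{r+1}$ hits no run missed by $Z_r$. At most $p$ rounds $r\ge2$ are not quiet.

Consider a quiet round. Let $X$ be the union of the runs missed by $Z_r$. It consists of at most $b$ intervals disjoint from $Z_{r+1}$. Let $Y$ be the set of positions in hit runs that are not known. Each step contributes at most two intervals to $Y$, and they are disjoint from $Z_r$. By (10), applied in rounds $r$ and $r-1$,
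$$\|g_{u_r}\mathbf 1_X\|_w\le2\delta\sqrt{b/\gamma},\qquad
\|g_{u_r}\mathbf 1_Y\|_w\le d_r+d_{r-1}+2\delta\sqrt{2b/\gamma}.$$

The factor $|1-w/u_r|$ is zero at known positions, at most $1/3$ on $Y$, and at most $1/\gamma$ on $X$. So (6) gives
$$d_r\le\tfrac13(d_r+d_{r-1})+3\delta\sqrt b\,\gamma^{-3/2}.$$
With our choice of $\delta$, this becomes
$$d_r\le\tfrac12d_{r-1}+\varepsilon/10 .$$

Let $L=\lceil\log_2(5/(\gamma\varepsilon))\rceil$ and $R=1+(p+1)L$. Among rounds $2,\ldots,R$ there are $L$ consecutive quiet ones. In the last of these,
$$d_r\le2^{-L}/\gamma+\varepsilon/5\le2\varepsilon/5,$$
and so $\|h_r-g_w\|\le3\varepsilon/5$. Together with (9), this shows that every element of $G$ is within $\varepsilon$ of some $h_r$ with $r\le R$.

**Step 4: counting.** The vectors $h_1,\ldots,h_R$ are determined by the type and the records. We have $R\le CB\Lambda$ and $|Z_r|\le n+R/(\gamma\delta^2)$ for $r\le R$. Both $\log(|Z_r|+1)$ and $\log(1/(\gamma\delta^2))$ are thus at most $C\Lambda$.

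Counting the types, the choice of $r$, and the two records in each round, we obtain
$$\log N(G,\varepsilon)\le Cb\Lambda+\log R+R\Big(Cb\Lambda+4p\log\frac{513m}{\gamma\delta^2}\Big)\le\frac{CB^2}{\varepsilon}\Lambda^2\log2m .$$
This proves Theorem 5. ∎
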